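# Maximin versus Proportional Fairness for Allocating a Bounded Resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicosia, Pacifici and Pferschy proved that, for two agents, a proportional fair solution never has smaller total utility than a maximin fair solution. We determine how much of this dominance survives for $k\ge3$ agents. We consider instances that admit a proportional fair solution, and we break maximin ties lexicographically.

The worst-case ratio of maximin to proportional fair total utility is $k-1$ in general, already for knapsack problems with two resources. With one resource and arbitrary utilities it is exactly $2$, for every $k\ge 3$. For the Fair Subset Sum Problem with separate items it is an algebraic number, $1.03766\ldots$, again for every $k\ge3$. If item weights are at most a fraction $\alpha$ of the capacity, the ratio for this problem is $1+\Theta(\min\{\alpha,k\alpha^2\})$, and we find the exact leading term as $k\alpha\to0$. For the same problem, the known bound $(k-1)/k$ on the price of proportional fairness drops to the tight value $(2-\sqrt2)/4$ on instances where the two fair solutions differ.

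## 1. Introduction

A decision maker who shares a budget among several agents has to choose a fairness criterion. Two standard choices are maximin fairness, which gives priority to the worst-off agent, and proportional fairness, which weighs relative gains against relative losses. Proportional fairness is usually regarded as the more efficient of the two.

Nicosia, Pacifici and Pferschy [8, Theorem 5] justified this view for two agents. Whatever the feasible set, a proportional fair solution has at least the total utility of a maximin fair solution. They also observed that this can fail for three agents, with an example in which maximin is ahead by about $0.3\%$. They did not bound the size of the failure.

In this paper we give tight bounds. In general the failure grows linearly with the number of agents. With a single capacity constraint and lexicographic tie-breaking, however, the worst case is reached with three agents. In particular, in the Fair Subset Sum Problem of [8], a proportional fair solution achieves more than $96.3\%$ of the total utility of the lexicographic maximin solution, for any number of agents.

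The reason is an exchange argument. When we pass from the proportional fair to the lexicographic maximin solution, many agents may lose. Yet the capacity released by a single one of them must cover the extra capacity used by all the well-off agents who gain.

### 1.1 Related literature

Most work on the Price of Fairness compares one fair solution with the system optimum. For convex utility sets, the bounds of Bertsimas et al. [3] were made tight by Cao et al. [4]. Indivisible goods are treated in [2, 5] and two-agent scheduling in [1]. Cardi et al. [6] bound the share of the least funded agent when indivisible demands are paid from a common budget. These are bounds for one criterion at a time, whereas we compare two criteria on the same instance.

Such comparisons have been studied for communication networks, where proportional fairness was introduced [7]. On polymatroid rate regions the two solutions coincide (see [9]). Tang et al. [10] constructed networks with several links in which a fairer allocation has larger throughput.

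The closest work is [8], whose model we follow and whose statements we cite by their numbers in the arXiv version. The three-agent example there [8, Example 7] is valid as a problem with just two solutions, but it needs repair as a subset sum instance. Its item set $\{a_1,b_2,c_2\}$ has the same weight as the stated maximin solution and Pareto dominates the stated proportional fair one. Example 6 below provides a replacement that is worst possible. We know of no earlier tight bounds on this comparison for $k\ge3$.

Section 2 gives the definitions and a summary of results. Section 3 treats general problems and problems with one resource. Section 4 treats the Fair Subset Sum Problem, and Section 5 concludes.

## 2. Notation and problem statement

A *general problem* has $k\ge2$ agents, a set $X$ of feasible solutions and utilities $u_j:X\to\mathbb R_{\ge0}$. We write $U(z)=\sum_j u_j(z)$, and $U^*$ for the maximum of $U$.

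- A *maximin fair* solution $x_{MM}$ is a Pareto efficient solution that maximizes $\min_j u_j$.
- A *leximin* solution $x_{LM}$ lexicographically maximizes the utility vector sorted in nondecreasing order. It is maximin fair. If $X$ is finite and the maximin fair utility vector is unique, the two notions agree.
- A solution $x=x_{PF}$ is *proportional fair* if all $u_j(x)$ are positive and
$$S(z):=\sum_{j=1}^k\frac{u_j(z)}{u_j(x)}\le k\qquad\text{for all }z\in X.\tag{1}$$
We call $S(z)$ the *score* of $z$. A proportional fair solution need not exist. If it exists, it is Pareto efficient, its utility vector is unique, and it maximizes the product of the utilities [8, Theorems 1 and 2].

When comparing two solutions $x$ and $y$ we write
$$p_j=u_j(x),\qquad q_j=u_j(y),\qquad \Delta=U(y)-U(x).$$
Agent $j$ is a *gainer* if $g_j=q_j-p_j>0$, and a *loser* if $\ell_j=p_j-q_j>0$.

We use the following standard property of leximin solutions.

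**Lemma 1.** *Let $y$ be leximin and let $i$ be an agent. There is no feasible $z$ such that $u_i(z)>q_i$, and $u_j(z)>q_i$ for every $j$ with $u_j(z)<q_j$.*

*Proof.* Suppose $z$ exists. Every agent $j$ with $u_j(z)\le q_i$ has $q_j\le u_j(z)$, and $i$ is not such an agent. So for each $\theta\le q_i$, the number of utilities at most $\theta$ is no larger in $z$ than in $y$, and it is smaller for $\theta=q_i$. Hence the sorted vector of $z$ is lexicographically larger than that of $y$. ∎

### 2.1 Allocation problems

In a *single-resource problem* each agent has its own set of options. Each option has a weight and a nonnegative utility, and no relation between the two is assumed. A solution picks one option per agent, and it is feasible if the total weight is at most a capacity $C$.

In the *fair knapsack problem* the options of an agent are the subsets of its own finite item set, and weights and utilities (profits) are additive. In the two-resource version each item has two weights and there are two capacities.

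The *Fair Subset Sum Problem* (FSSP) is the fair knapsack problem in which each profit equals the weight. We assume positive weights, and write $z^j$ for the item set of agent $j$ in $z$. This is the separate items case of [8]. For shared items our question does not arise, because a proportional fair solution is then system optimal [8, Corollary 11].

We take $C=1$ unless stated otherwise. Examples with other capacities can be rescaled, and in all examples $\varepsilon>0$ is sufficiently small. For FSSP with $k$ agents and item weights at most $\alpha C$, where $0<\alpha\le1$, define
$$\Gamma_k(\alpha)=\sup\frac{U(x_{LM})-U(x_{PF})}{U(x_{PF})}.$$
The supremum is over the instances that have a proportional fair solution.

Two simple facts about FSSP will be used repeatedly.

*Maximality.* The free capacity of a Pareto efficient solution is smaller than the weight of every omitted item (cf. [8, Lemma 12]).

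*Padding.* Add an agent who owns one item of weight $\delta$, and increase $C$ by $\delta$. For small $\delta$, the feasible sets are the old ones, with or without the new item. The proportional fair and leximin solutions are therefore the old ones together with this item. In particular, $\Gamma_k(\alpha)$ is nondecreasing in $k$.

### 2.2 Summary of results

Table 1 lists our main bounds.

**Table 1.** Supremum of $U(x_{LM})/U(x_{PF})$ for $k\ge3$ agents, when both solutions exist.

| Problem | Supremum | Lower bound | Upper bound |
|---|---|---|---|
| General, or knapsack with two resources | $k-1$ | Ex. 3 | Thm. 2 |
| Single-resource, or fair knapsack | $2$ | Ex. 3 | Thm. 5 |
| FSSP, $\alpha\ge3/4$ | $1+\gamma=1.03766\ldots$ | Ex. 6 | Thm. 7 |
| FSSP, any $\alpha$ | $1+\Theta(\min\{\alpha,k\alpha^2\})$ | Ex. 8 | Thm. 11 |
| FSSP, $k\alpha\to0$ | $1+(1+O(k\alpha))\frac{k(k-2)}{4(k-1)}\alpha^2$ | Ex. 8 | Thm. 11 |

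Section 4.3 adds two tight bounds for FSSP. If $x_{PF}$ is not leximin, it loses less than $14.65\%$ of the system optimum (Theorem 14). If $x_{PF}$ is not maximin fair, then $U(x_{MM})\le\frac{19}{18}U(x_{PF})$ however ties are broken (Theorem 16). Section 4.4 discusses Kalai–Smorodinsky and Nash solutions.

## 3. General results

The two-agent theorem of [8] is the case $k=2$ of the following bound.

**Theorem 2.** *In any general problem, if $x$ is proportional fair and $y$ is maximin fair, then $U(y)\le(k-1)U(x)$.*

*Proof.* Assume $p_1\ge\dots\ge p_k$. Since $y$ is maximin fair, $\rho=q_k/p_k\ge1$. By (1), $\sum_{j<k}q_j/p_j\le k-\rho$. Hence
$$U(y)\le(k-\rho)p_1+\rho p_k\le(k-1)p_1+p_k\le(k-1)U(x).\qquad∎$$

Two capacity constraints suffice to make this tight.

**Example 3.** Let $k\ge3$, and take two resources of capacity $1$. Each agent owns a free item, with both weights zero, and a costly item.

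| agent | free profit | costly profit | costly weights |
|---|---|---|---|
| $1$ | $1$ | $(k-2)(1-\varepsilon)-\varepsilon$ | $(1,0)$ |
| $2,\dots,k-1$ | $\varepsilon^2$ | $\varepsilon-\varepsilon^2$ | $(1/k,1/k)$ |
| $k$ | $\varepsilon^3$ | $\varepsilon^4$ | $(0,1)$ |

There are two maximal feasible item sets. Besides the free items, $x$ contains the costly items of agents $2,\dots,k-1$, and $y$ contains those of agents $1$ and $k$. We have $S(y)=k$, so $x$ is proportional fair. The unique maximin fair solution is $y$, and $U(y)/U(x)\to k-1$.

For $k=3$, the same feasible sets arise from one resource with costly weights $\frac12,1,\frac12$. Further agents, each with one free item of tiny profit, can be added. So the ratio approaches $2$ in the fair knapsack problem for every $k\ge3$.

### 3.1 Problems with a single resource

Let $x$ be proportional fair and $y$ leximin, with different utility vectors. Since $x$ is Pareto efficient, there is a loser. Choose a loser $i$ with smallest $q_i$ and call it the *pivot*. Put
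$$t=q_i,\qquad b=p_i,\qquad \ell=b-t.$$

Call a gainer $j$ *poor* if $p_j\le t$, and *rich* otherwise. A poor gainer exists, since otherwise $z=x$ would contradict Lemma 1. Let $c$ be the largest value $p_j$ of a poor gainer, so that $0<c\le t$. Let $\mathcal R$ be the set of rich gainers.

**Lemma 4.** *In a single-resource problem the following hold.*

*(a) For every $\tau\in[c,t]$,*
$$\Delta\le\sum_{j\in\mathcal R}g_j\Bigl(1-\frac{\tau}{p_j}\Bigr)-\ell\Bigl(1-\frac{\tau}{b}\Bigr).\tag{2}$$

*(b) The agents in $\mathcal R\cup\{i\}$ together use strictly less weight in $y$ than in $x$.*

*Proof.* (a) By (1),
$$\Delta\le\Delta-\tau\,(S(y)-k)=\sum_j(q_j-p_j)\Bigl(1-\frac{\tau}{p_j}\Bigr).$$
Poor gainers have $p_j\le\tau$ and losers have $p_j>t\ge\tau$, so their terms are nonpositive. Discard all these terms except that of the pivot.

(b) Give the agents in $\mathcal R\cup\{i\}$ their options from $x$, and all other agents their options from $y$. Compared with $y$, the pivot improves, and every agent who is worse off still has utility above $t$. By Lemma 1 this solution is infeasible. Hence it is heavier than $y$. ∎

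**Theorem 5.** *In any single-resource problem, if $x$ is proportional fair and $y$ is leximin, then*
$$U(y)\le U(x)+\max_j u_j(x)-\min_j u_j(x)<2\,U(x).$$
*The factor $2$ is best possible for every $k\ge3$, even for the fair knapsack problem.*

*Proof.* Assume $\Delta>0$. Then $\mathcal R\neq\emptyset$ by (2). Put $a=\max_{j\in\mathcal R}p_j$.

Give the agents in $\mathcal R\cup\{i\}$ their options from $y$, and all other agents their options from $x$. By Lemma 4(b) this solution is lighter than $x$, so it is feasible. Then (1) gives $\sum_{j\in\mathcal R}g_j/p_j\le\ell/b$. Using (2) with $\tau=t$,
$$0<\Delta\le\frac{\ell}{b}(a-t)-\frac{\ell^2}{b}=\frac{\ell}{b}(a-b).\tag{3}$$
Thus $a>b$ and $\Delta<a-b$. Tightness follows from Example 3. ∎

## 4. Comparing fair solutions of the fair subset sum problem

We keep the notation of Section 3.1 and put $R=\sum_{j\in\mathcal R}g_j$. In FSSP weights equal utilities, so Lemma 4(b) reads
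$$R<\ell.\tag{4}$$

### 4.1 Arbitrary item weights

Define
$$\gamma=\max_{a>b>c>0}\ \frac{c\,(b-c)(a-b)}{ab\,(a+b+c)}.\tag{5}$$
The Appendix shows that $\gamma=0.03766\ldots$, attained at $c=1$, $b=2.1313\ldots$, $a=5.4805\ldots$

**Example 6.** Take these values of $a$ and $b$. Put $\ell=b-1-\varepsilon$ and $s=\ell(1/b-1/a)\approx0.324$. The capacity is $C=a+b+1+s-\varepsilon$.

| agent | 1 | 2 | 3 |
|---|---|---|---|
| item weights | $a,\ \ a+\ell-\varepsilon$ | $b,\ \ 1+\varepsilon$ | $1,\ \ s$ |

We check that the solution $x$ with utilities $(a,b,1)$ is proportional fair. The two items of agent 1 do not fit together, so there are three cases.

- Agent 1 gets nothing. The score is at most $(2-\ell/b)+(1+s)<3$.
- Agent 1 gets an item and agent 2 does not get $b$. The score is at most $(1+\ell/a)+(1-\ell/b)+(1+s)=3$.
- Agent 1 gets an item and agent 2 gets $b$. Beyond $a+b$ there is room $1+s-\varepsilon$. The possible increments are $\ell-\varepsilon>1$ for agent 1, $1+\varepsilon$ for agent 2, and $1$ and $s$ for agent 3. At most one fits, and each adds at most $1$ to the score. The score is at most $3$.

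A solution with minimum utility above $1$ gives an item to agent 1 and both items to agent 3. Then $b$ does not fit. So the unique maximin fair solution has utilities $(a+\ell-\varepsilon,\,1+\varepsilon,\,1+s)$ and total utility $C$. Therefore
$$\frac{\Delta}{U(x)}=\frac{s-\varepsilon}{a+b+1}\to\gamma.$$
All weights are below $\frac34C$.

An integer instance close to this one has item sets $\{548,659\}$, $\{213,101\}$, $\{100,32\}$ and capacity $892$. There $U(x_{PF})=861$ and $U(x_{MM})=892$.

**Theorem 7.** *In FSSP with any number of agents, if $x_{PF}$ exists then $U(x_{LM})<(1+\gamma)U(x_{PF})$. Moreover, $\Gamma_k(\alpha)=\gamma$ for all $k\ge3$ and $\alpha\ge3/4$.*

*Proof.* Assume $\Delta>0$, and let $a=\max_{j\in\mathcal R}p_j$. By (3) we have $a>b>c$. These are the utilities in $x$ of three different agents, so $U(x)\ge a+b+c$.

Apply (2) with $\tau=c$, then (4), and then $\ell\le b-c$:
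$$\Delta\le R\Bigl(1-\frac ca\Bigr)-\ell\Bigl(1-\frac cb\Bigr)<\ell c\Bigl(\frac1b-\frac1a\Bigr)\le\frac{c(b-c)(a-b)}{ab}\le\gamma\,U(x).$$
The matching lower bound is Example 6 with padding. ∎

### 4.2 Bounded item weights

For two agents, the Price of Fairness of each criterion is of order $\alpha$ as $\alpha\to0$ [8]. We show that, for fixed $k\ge3$, the advantage of leximin is only of order $\alpha^2$.

**Example 8.** Let $n\ge2$ and $1\le m\le\min\{k-2,n\}$ be integers. Put
$$W=2m+2,\quad a=nW,\quad t=a-W+1,\quad b=t+m,\quad c=t-\varepsilon,\quad s=cm\Bigl(\frac1b-\frac1a\Bigr).$$
Since $a-b=m+1$, we have $s<m/(2n)\le\frac12$. Each agent owns $n$ *basic* items of equal weight, and possibly one extra item.

| type | number of agents | total basic weight | extra item |
|---|---|---|---|
| rich | $m$ | $a$ | $1-\varepsilon$ |
| pivot | $1$ | $t$ | $m$ |
| poor | $1$ | $c$ | $s$ |
| other | $k-m-2$ | $t$ | none |

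Every basic item has weight in $(m+1,W]$. Let $x$ consist of all basic items and the pivot's extra item. Let $y$ consist of all basic items and all other extra items. The capacity is $C=U(y)=U(x)+s-m\varepsilon$.

No item can be added to $x$, so a feasible solution not contained in $x$ omits an item of $x$. This omission lowers the score by at least $m/b$. All items outside $x$ together raise it by at most $s/c+m/a=m/b$. Hence $x$ is proportional fair.

The minimum utility in $y$ is $t$. An agent who lacks a basic item has utility below $t$, and so has the poor agent without its extra item. Once all these items are packed, the pivot's extra item does not fit. Hence $y$ is the unique maximin fair solution.

As $\varepsilon\to0$, $\Delta$ tends to $tm(m+1)/(ab)$. Also $b\le a$, $U(x)\le ka$ and $C\ge kt\ge k(n-1)W$. It follows that
$$\Gamma_k(\alpha)\ge\frac{m}{4(m+1)}\cdot\frac{n-1}{kn^3}\qquad\text{whenever }k(n-1)\alpha\ge1.\tag{6}$$

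For the upper bound, let $C=1$ and let all weights be at most $\alpha$.

**Lemma 9.** *Suppose a leximin solution $y$ omits an item of agent $i$. Then $q_j\le q_i+2\alpha$ for all $j$, and $q_i>(1-(2k+1)\alpha)/k$.*

*Proof.* Suppose $q_j>q_i+2\alpha$. Remove items of $j$ until the removed weight first reaches $\alpha$. Less than $2\alpha$ is removed, so $j$ stays above $q_i$. The omitted item of $i$ now fits, contradicting Lemma 1.

By maximality, $1-\alpha<U(y)\le k(q_i+2\alpha)$. This gives the second claim. ∎

**Lemma 10.** *If $k\ge3$ and $\Delta>0$, then $b\,\Delta\le\dfrac{k-2}{4(k-1)}\,\alpha^2$.*

*Proof.* Put $h=\ell-R$, which is positive by (4). For $j\in\mathcal R$ put $d_j=p_j-t$.

First, no subset of the items of a rich gainer $j$ has weight in $(t,\,p_j-h]$. Otherwise give $j$ that subset, give the other agents in $\mathcal R\cup\{i\}$ their sets from $x$, and give everyone else their sets from $y$. The total weight is at most $U(y)+\ell-R-h=U(y)$. This contradicts Lemma 1.

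Next, every $j\in\mathcal R$ satisfies
$$d_j\le\alpha-g_j\qquad\text{or}\qquad d_j<g_j+2h.\tag{7}$$
Suppose the first inequality fails, that is, $q_j-\alpha>t$. Removing any one item from $y^j$ leaves weight above $t$, and hence above $p_j-h$. So every item of $y^j$ weighs less than $g_j+h$. Collect these items one at a time until their weight first exceeds $t$. That weight is below $t+g_j+h$ and above $p_j-h$, which gives the second inequality.

Partition $\mathcal R$ into three classes:

- $\mathcal R_0$ contains the agents with $p_j\le b$;
- $\mathcal R_1$ contains those with $p_j>b$ and $d_j\le\alpha-g_j$;
- $\mathcal R_2$ contains the rest.

Let $R_0,R_1,R_2$ be their total gains. The factor $1-t/p_j$ is at most $\ell/b$ on $\mathcal R_0$, and at most $d_j/b$ on the other classes. By (2) with $\tau=t$, and by (7),
$$b\Delta\le R_0\ell+\sum_{j\in\mathcal R_1}g_j(\alpha-g_j)+R_2(R_2+2h)-\ell^2.$$
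Moreover,
$$\ell^2-R_0\ell\ge(\ell-R_0)^2=(R_1+R_2+h)^2\ge R_1^2+R_2(R_2+2h).$$

The pivot and a poor gainer lie outside $\mathcal R$, so $|\mathcal R_1|\le k-2$. By the Cauchy–Schwarz inequality, $\sum_{j\in\mathcal R_1}g_j^2\ge R_1^2/(k-2)$. Therefore
$$b\Delta\le\alpha R_1-\frac{k-1}{k-2}R_1^2\le\frac{k-2}{4(k-1)}\alpha^2.\qquad∎$$

**Theorem 11.** *For $k\ge3$ and $0<\alpha\le1$ we have $\Gamma_k(\alpha)=\Theta(\min\{\alpha,k\alpha^2\})$, with absolute constants. If $(2k+2)\alpha<1$, then*
$$\frac{k(k-2)}{4(k-1)}\cdot\frac{\alpha^2}{(1+2k\alpha)^4}\ \le\ \Gamma_k(\alpha)\ \le\ \frac{k(k-2)}{4(k-1)}\cdot\frac{\alpha^2}{1-(2k+2)\alpha}.\tag{8}$$

*Proof. Upper bounds.* Assume $\Delta>0$. Then $x$ omits an item, so $U(x)>1-\alpha$ and $\Delta<\alpha$. Also $y$ omits an item of the pivot, so Lemma 9 gives $b>t>(1-(2k+1)\alpha)/k$. Lemma 10 now yields the upper bound in (8), because
$$(1-(2k+1)\alpha)(1-\alpha)\ge1-(2k+2)\alpha.$$
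For $k\alpha\le1/6$, that bound is at most $k\alpha^2/2$. For $k\alpha>1/6$, use $\Gamma_k(\alpha)\le2\alpha$. This follows from $\Delta/U(x)<\alpha/(1-\alpha)$ when $\alpha\le\frac12$, and from Theorem 7 otherwise.

*Lower bounds.* If $k\alpha\le1$, apply (6) with $n=\lceil1/(k\alpha)\rceil+1$ and $m=\min\{k-2,n\}$. Then
$$\frac{n-1}{n^3}\ge\frac{(k\alpha)^2}{(1+2k\alpha)^3},\qquad \frac m{m+1}\ge\frac{k-2}{k-1}\cdot\frac n{n+1}\ge\frac{k-2}{(k-1)(1+k\alpha)}.$$
This proves the lower bound in (8) for all $k\alpha\le1$. In that range it is at least $k\alpha^2/648$.

If $k\alpha>1$, apply (6) with $n=2$, $m=1$ and $k'=\max\{3,\lceil1/\alpha\rceil\}\le k$ agents. Padding gives $\Gamma_k(\alpha)\ge1/(64k')\ge\alpha/192$. ∎

### 4.3 Instances where the two criteria disagree

Both results of this subsection rest on the next lemma. In it, $y$ is any feasible solution, and $r_j=\ell_j/p_j$ is the relative loss of a loser $j$. To *switch* an agent $j$ means to replace $x^j$ by $y^j$.

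**Lemma 12.** *Let $x$ be proportional fair, and let $o$ be a gainer with $p_o\le q_j$ for every loser $j$. Scale the weights and $C$ so that $p_o=1$. Let $\max\{0,\Delta\}\le s\le C-U(x)$. Then the losers can be split into sets $Q$ and $N\ne\emptyset$ such that the numbers*
$$g=g_o-\sum_{j\in Q}\ell_j,\qquad \sigma=g_o-\sum_{j\in Q}r_j$$
*satisfy, for every $j\in N$,*
$$s<g\le\sigma\le r_j<1\qquad\text{and}\qquad p_j\ge\frac1{1-r_j}.$$

*Proof.* Since $x$ is Pareto efficient, switching $o$ alone is infeasible. So $g_o>s$. Let $Q$ be an inclusion-maximal set of losers for which $g>s$. It does not contain all losers, since that would give $g\le\Delta\le s$.

Every loser has $p_j>q_j\ge1$. Hence $r_j<\ell_j$, which gives $g\le\sigma$. Also $r_j<1$ and $p_j=q_j/(1-r_j)\ge1/(1-r_j)$.

For $j\in N$, switch $o$, $j$ and the agents of $Q$. By the maximality of $Q$, this adds weight at most $s$, so it is feasible. Then (1) gives $\sigma\le r_j$. ∎

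The price of proportional fairness in FSSP is $(k-1)/k$ [8, Theorem 3 and Example 4]. We show that large losses occur only when leximin selects the same solution.

**Example 13.** Let $C=4-2\varepsilon$. Agent 1 owns items $C$, $1+\sqrt2$ and $1+\varepsilon$. Agent 2 owns items $1$ and $2-\sqrt2-\varepsilon$. Let $x$ have utilities $(1+\sqrt2,\,1)$.

The item $C$ can only be packed alone, and its score is below $2$. A solution containing $1+\sqrt2$ has room for at most one more item, so its score is at most $2$. The three smallest items together have score at most $2$. Hence $x$ is proportional fair.

The three smallest items give both agents more than $1$, so $x$ is not maximin fair. Since $U^*=C$, the relative loss of $x$ tends to $(2-\sqrt2)/4$.

**Theorem 14.** *In FSSP, if $x_{PF}$ exists and is not leximin, then*
$$\frac{U^*-U(x_{PF})}{U^*}<\frac{2-\sqrt2}4=0.1464\ldots$$
*The constant is best possible for every $k\ge2$.*

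*Proof.* Let $y$ be leximin, and let $o$ be a poor gainer. Apply Lemma 12 with $s=C-U(x)$; we may assume $s>0$. Then $s<1$ and $U(x)>1+1/(1-s)$. By the Cauchy–Schwarz inequality,
$$\frac{U(x)}s>\frac2s+\frac1{1-s}\ge(1+\sqrt2)^2.$$
Thus $s/C<1/(4+2\sqrt2)=(2-\sqrt2)/4$, and the claim follows from $U^*\le C$. Tightness follows from Example 13 with padding. ∎

We now drop lexicographic tie-breaking and consider all maximin fair solutions, as in [8].

**Example 15.** Let $s=(1-\varepsilon)/2$ and $C=9+s-\varepsilon$.

| agent | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| item weights | $4,\ \ 6-3\varepsilon$ | $1+\varepsilon,\ \ 1-\varepsilon$ | $1+\varepsilon,\ \ 1-\varepsilon$ | $1,\ \ s$ |

Let $x$ have utilities $(4,2,2,1)$. Agent 1 cannot get both items, and if it gets none the score is below $4$. Otherwise there are two possible improvements: the larger item for agent 1, and the item $s$ for agent 4. Each raises the score by at most $s$. One improvement forces the removal of at least one item of agents 2–4 from $x$, and both force at least two removals. Each removal lowers the score by at least $s$. So $x$ is proportional fair.

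If all utilities exceed $1$, then agents 2 and 3 cannot both get $2$. So the maximin value is at most $1+\varepsilon$. The solution with utilities $(6-3\varepsilon,1+\varepsilon,1+\varepsilon,1+s)$ attains this value and fills the capacity. It is maximin fair, $x$ is not, and the ratio of their total utilities tends to $19/18$.

**Theorem 16.** *In FSSP with any number of agents, suppose $x_{PF}$ exists and is not maximin fair. Then every maximin fair solution satisfies $U(x_{MM})\le\frac{19}{18}U(x_{PF})$. The constant is best possible for $k=4$.*

*Proof.* Let $y=x_{MM}$, and suppose $U(x)<18\Delta$. An agent $o$ with smallest $p_o$ satisfies the hypothesis of Lemma 12. Apply the lemma with $s=\Delta$. Put $\nu=|N|$ and $L=\sum_{j\in N}\ell_j$, and let $r$ be the mean of the $r_j$ over $N$. Then $s<r<1$.

The gainers other than $o$ gain $L+s-g$ in total. This is positive, since $\ell_j>r_j\ge g$ for $j\in N$. Let $a\ge1$ be their largest utility in $x$. Applying (1) to $y$ gives $\sigma+(L+s-g)/a\le\nu r$. Since $s<g\le\sigma$ and $a\ge1$, we obtain
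$$s+L/a\le\nu r.\tag{9}$$

Suppose $\nu=1$, and let $b$ be the utility in $x$ of the agent in $N$. Then $L\le b-1$, and (9) gives $a>b$ and $s\le(b-1)(1/b-1/a)$. By (5), $s\le\gamma U(x)$. This is a contradiction, as $\gamma<1/18$.

So $\nu\ge2$. By Lemma 12 and convexity, $\sum_{j\in N}p_j\ge\nu/(1-r)$ and $L\ge\nu r/(1-r)$. Bounding $a$ by (9), we get
$$18>\frac{U(x)}s\ge\Phi(s):=\frac1s\left(1+\frac{\nu}{1-r}+\frac{\nu r}{(1-r)(\nu r-s)}\right).$$
The function $\Phi$ decreases on $(0,r]$, and
$$\Phi(r)=\frac1r+\frac{\nu^2}{(\nu-1)\,r(1-r)}.$$
This exceeds $18$ for $\nu\ge3$, so $\nu=2$. Then $\Phi(r)<18$ is equivalent to $(2r-1)(9r-5)<0$, that is, to $\frac12<r<\frac59$. For such $r$,
$$\Phi(\tfrac12)-18=\frac{4(2r-1)(8r-3)}{(1-r)(4r-1)}>0,$$
and therefore $s>\frac12$. Name the agents so that $N=\{1,2\}$ and $\ell_1\ge\ell_2$. We have shown that
$$\tfrac12<s<g\le\sigma\le r_j<\tfrac{11}{18}\qquad(j=1,2).$$

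Let $z$ be the item set obtained from $x$ by switching $o$ and the agents of $Q$. It has weight $U(x)+g$ and score $k+\sigma$. We distinguish two cases.

- *Case $y^2\subseteq x^2$.* Remove the items of $y^2$ from $z$. Since $q_2\ge1>g$, the result is feasible. By (1), $\sigma\le q_2/p_2=1-r_2<\frac12$, a contradiction.

- *Case $y^2\not\subseteq x^2$.* Let $e$ be the weight of an item in $y^2\setminus x^2$. Then $e\le q_2$, and $e>s$ by maximality of $x$. Add this item to $z$ and switch agent 1. The result is lighter than $y$, because
$$\ell_1-e\ge\ell_2-q_2=p_2(2r_2-1)\ge r_2-\tfrac12>g-s.$$
So it is feasible, and (1) gives $e/p_2\le r_1-\sigma<\frac19$. Hence $p_2>9s$. By (9), $a\ge L/(2r-s)>L\ge2\ell_2>p_2$. Thus $U(x)\ge a+p_2>18s$, a contradiction.

Tightness follows from Example 15. ∎

The hypothesis that $x_{PF}$ is not maximin fair cannot be removed.

**Example 17.** Let $k\ge3$. Agent 1 owns items $1$ and $W=k-1-k\varepsilon$. Agents $2,\dots,k-1$ each own $\varepsilon$ and $\varepsilon^2$, and agent $k$ owns $\varepsilon^2$. Let $C=W+(k-1)\varepsilon^2$.

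There are two maximal solutions: $x$, consisting of all items except $W$, and $y$, consisting of $W$ and the items $\varepsilon^2$. Both are maximin fair. Since $S(y)\le k$, the solution $x$ is proportional fair, and $U(y)/U(x)\to k-1$.

### 4.4 Kalai–Smorodinsky and Nash solutions

A *Kalai–Smorodinsky* solution is a Pareto efficient solution that maximizes $\min_j u_j/\hat u_j$, where $\hat u_j=\max_{z\in X}u_j(z)$. Its advantage over $x_{PF}$ in FSSP has no bound independent of $k$.

**Example 18.** Let $k\ge3$ and $\frac1{k-1}<\beta<1$. Then $1/\beta+(k-1)\beta<k$, so there is $\theta\in(\beta,1)$ with $1/\beta+(k-1)\theta\le k$. Agent 1 owns items $1$ and $\beta$. Every other agent owns $\theta\varepsilon$ and $(1-\theta)\varepsilon$. Let $C=1+(k-1)\theta\varepsilon$.

Let $x$ contain all items except the item of weight $1$. A solution containing that item has score at most $1/\beta+(k-1)\theta$, so $x$ is proportional fair. Without that item, $\min_j u_j/\hat u_j\le\beta$, while with it the value $\theta$ is attainable. So every Kalai–Smorodinsky solution contains it. The ratio of total utilities tends to $1/\beta$, which can be arbitrarily close to $k-1$.

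A *Nash* solution maximizes the product of the utilities. It always exists in FSSP, so it is a natural substitute for $x_{PF}$. Theorems 2, 5 and 7 do not extend to it.

**Example 19.** Agents 1 and 2 each own items $\varepsilon$ and $\varepsilon^3$. Agent 3 owns $1$ and $\varepsilon^4$. Let $C=1+2\varepsilon^3+\varepsilon^4$. The two maximal solutions have utilities
$$(\varepsilon+\varepsilon^3,\ \varepsilon+\varepsilon^3,\ \varepsilon^4)\qquad\text{and}\qquad(\varepsilon^3,\ \varepsilon^3,\ 1+\varepsilon^4).$$
The first is the Nash solution and the second is the leximin solution. The ratio of total utilities is unbounded.

For small items, however, the quadratic order of Theorem 11 holds whether or not a proportional fair solution exists.

**Theorem 20.** *Consider FSSP with $C=1$ and weights at most $\alpha<1/(2k+1)$, where every agent owns an item. If $x$ is a Nash solution and $y$ is leximin, then*
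$$U(y)-U(x)\le\frac{2k^2\alpha^2}{1-(2k+1)\alpha}.$$

*Proof.* One item per agent fits, so all utilities in $x$ and $y$ are positive and $x$ is Pareto efficient. Assume $\Delta>0$. Let $t$ be the smallest value $q_i$ of a loser, and put $M=t+2\alpha$. By Lemma 9, all $q_j\le M$ and $t>(1-(2k+1)\alpha)/k$.

The function $\psi(w)=w-M\ln w$ decreases on $(0,M]$ and has its minimum at $M$. Since $\prod_j q_j\le\prod_j p_j$,
$$\Delta\le\sum_j\bigl(\psi(q_j)-\psi(p_j)\bigr).$$
Only losers can contribute positive terms. Each such term is at most
$$\psi(t)-\psi(M)=\int_t^M\frac{M-w}{w}\,dw\le\frac{2\alpha^2}{t}.$$
Summing over at most $k$ agents proves the claim. ∎

A proportional fair solution is a Nash solution. So Example 8 shows that the order $\alpha^2$ is tight for each fixed $k\ge3$.

## 5. Conclusions

We determined how far the two-agent dominance of proportional fairness extends, on instances where a proportional fair solution exists. Against the leximin solution it holds up to the tight factor $2$ for one resource, and up to the tight factor $1.03766\ldots$ for the Fair Subset Sum Problem. A second resource already allows the worst possible factor $k-1$.

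Two questions remain open. For $\alpha<3/4$ we know the order of $\Gamma_k(\alpha)$, and its leading term as $k\alpha\to0$, but not its exact value. We have also not determined the best dependence on $k$ in Theorem 20.

## Appendix: the value of $\gamma$

The function in (5) is invariant under scaling. On the triangle $a+b+c=1$, $a>b>c>0$, it is positive and at most $\min\{c,\,b-c,\,a-b\}$. It therefore tends to zero at the boundary and attains its maximum at an interior stationary point.

Scale such a point so that $c=1$. Put $\lambda=b-1$ and $T=a+b+1$. Setting the logarithmic derivatives in $c$ and in $a$ to zero gives
$$1-\frac1\lambda=\frac1T,\qquad a(a-b)=bT.$$
The first equation yields $\lambda>1$ and
$$T=\frac{\lambda}{\lambda-1},\qquad a=\frac{2-\lambda^2}{\lambda-1},\qquad a-b=\frac{3-2\lambda^2}{\lambda-1}.$$
Hence $1<\lambda<\sqrt{3/2}$, and the second equation becomes
$$(2-\lambda^2)(3-2\lambda^2)=\lambda(\lambda^2-1).$$
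On this interval the left side decreases and the right side increases. The unique root is $\lambda=1.13137\ldots$ It gives $a=5.4805\ldots$ and $\gamma=\lambda/a^2=0.03766\ldots$
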